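# Exact Multi-agent Rollouts: The Exchange Rate between Dynamics Samples and Opponent Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulated rollout in multi-agent reinforcement learning consumes samples of the dynamics and calls to the real opponents. We ask at what rate the first can be exchanged for the second, when the rollout must have exactly the law it would have with the real opponents and a call may carry many states. Let $m$ opponent models have small total variation errors $\epsilon_j$, and allow $w$ dynamics samples per rollout step. For long rollouts, the optimal number of calls per step is $\sum_j\epsilon_j+(\sum_j\sqrt{\epsilon_j})^2/\ln w$, up to a factor $O(\log\log m)$. The factor is constant when $w$ is bounded, when $w$ is polynomially large in $m$, or when the errors are comparable. In general it cannot be removed: for some error profiles, polylogarithmically more simulation saves only a constant factor in calls.

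## 1 Introduction

Zhang et al. [2021] split the cost of model-based multi-agent reinforcement learning (MARL) into *dynamics sample complexity* and *opponent sample complexity*, and interpret the second as communication load. Their method, AORPO, lets a learned model replace opponent $j$ for a number of steps inversely proportional to the model's error $\epsilon_j$. This saves communication at the price of a bias, which enters their return discrepancy bound for every step that a model plays.

The price could instead be paid in dynamics samples. The ego agent can simulate ahead with its models, occasionally show the result to a real opponent, and discard what that opponent would not have played. This removes the bias but wastes simulation. It raises a question that, to our knowledge, has not been asked:

> With $wk$ dynamics samples, how many opponent calls are needed to produce an unbiased rollout of length $k$?

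The answer is governed by
$$S=\Big(\sum_{j=1}^m\sqrt{\epsilon_j}\Big)^2 .$$
When $\|\epsilon\|_1\le\ln w$, every protocol needs $\Omega(m+k\|\epsilon\|_1+kS/\ln w)$ calls. We give protocols, called Periodically Verified Rollouts (PVR), that attain this bound up to a factor $O(\log\log m)$, and up to a constant in the three regimes listed above. They call opponent $j$ at a frequency proportional to $\sqrt{\epsilon_j}$. For small errors and $w$ near 1, this schedule is optimal including the leading constant.

We then prove that the factor $\log\log m$ is necessary. When the errors are spread over many scales, extra simulation buys only a constant factor until $w$ exceeds every fixed power of $\log m$.

## 2 Related Work

AORPO extends the branched rollouts of Janner et al. [2019] to several agents. Its analysis bounds the bias of a given rollout scheme. It gives no lower bound on either cost and does not relate the two.

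Correcting a draft by rejection is speculative sampling [Leviathan et al., 2023; Chen et al., 2023], which has also been applied to agents' actions [Ye et al., 2025]. Yin et al. [2024] count its rejections in terms of total variation. For trees of drafts, the progress per verification grows logarithmically in the tree size [Kobus and Gündüz, 2025; Pankratov and Alistarh, 2025; Pan, 2026]. These rates concern one verifier, whose call settles the whole tree. Here a call settles one coordinate of each joint action, and the opponents are checked on different time scales. The quantity $S$ and the factor $\log\log m$ both arise from this difference.

Optimistic simulation with rollback goes back to Jefferson [1985]. Square-root periods are classical in checkpointing [Young, 1974], and Benoit et al. [2017] obtain a sum of square roots as the first-order overhead of multi-level periodic patterns. Our single-draft protocol combines those ideas with speculative sampling. Our lower bounds go further: they cover adaptive, branching protocols at every simulation budget. We also borrow splitting of distributions [Nummelin, 1978], cloning of surviving particles [Aldous and Vazirani, 1994], and the Rényi tilting used in guessing bounds [Arikan, 1996].

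## 3 Problem Definition and Call Complexity

### 3.1 Problem Definition

An ego agent with a known policy $\pi^0$ plays a stochastic game against $m$ opponents with unknown Markov policies $\pi^j$. Action sets are finite and the state space is countable. The agent holds models $\hat\pi^j$ and knows bounds $\epsilon_j\in(0,1/2]$ with
$$D_{TV}\big(\pi^j(\cdot|s),\hat\pi^j(\cdot|s)\big)\le\epsilon_j\qquad\text{for all }s .$$
The dynamics $\mathcal T$ may be a simulator or a learned model. The *target law* is the law of $(s_0,a_0,\dots,s_k)$ under $\mathcal T,\pi^0,\pi^1,\dots,\pi^m$, from a given $s_0$.

### 3.2 The Two Costs

A *protocol* grows a tree of states rooted at $s_0$, using two operations.

- A **dynamics sample** chooses an existing node $s$ and a joint action $a$, and adds a child $s'\sim\mathcal T(\cdot|s,a)$.
- A **call** to opponent $j$ sends a list of existing nodes and receives $\pi^j(\cdot|s)$ for each of them.

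The protocol outputs a path of length $k$ from the root. It is *exact* if this path has the target law on every instance. An exact protocol contributes no opponent-model term to the return discrepancy, for any reward.

Let $N$ count dynamics samples and $Q$ count calls. Define $Q^*=Q^*(k,\epsilon,w)$ as the least worst-case $\mathbb EQ$ among exact protocols with $\mathbb EN\le wk$ on every instance.

Our bounds use the function
$$\Phi(u)=\min\Big\{\sum_j\varphi_j:\ \varphi\in(0,1]^m,\ \sum_j\epsilon_j\Big(\frac1{\varphi_j}-1\Big)\le u\Big\}.$$
Here $\varphi_j$ is the frequency of calls to $j$, and $u$ limits the model error left unchecked. By Lemma D.1,
$$\frac{S}{u+\|\epsilon\|_1}\le\Phi(u)\le\min\Big\{m,\frac Su\Big\}.\tag{1}$$

## 4 Call Complexity Bounds

**Theorem 1.** For all $k$, $\epsilon$ and $w\ge1$,
$$Q^*\ge\max\{m,\ k\|\epsilon\|_1,\ k\Phi(2\ln w)\}.$$
If the output need only be within total variation $\delta<1$ of the target law, the worst-case expected number of calls is still at least $(1-\delta)\big(k\Phi(2\ln\frac{w}{1-\delta})-m\big)$.

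*Proof.* See Appendix A. ∎

For the upper bound, put
$$\kappa=2+\log_2\min\Big\{m,\sqrt{\epsilon_{\max}/\epsilon_{\min}}\Big\},\qquad \Lambda=\ln\Big(e+\frac{\kappa}{\ln w}\Big),\qquad \Gamma=\min\{1+\ln w,\Lambda\},$$
with $\Gamma=1$ when $w=1$.

**Theorem 2.** There is an absolute constant $C$ such that, for all $k$, $\epsilon$ and $w\ge1$,
$$Q^*\le C\big(m+k\|\epsilon\|_1+\Gamma\,k\,\Phi(\ln w)\big).$$

*Proof.* See Appendix B.3. ∎

Since $\Phi(\ln w)\le2\Phi(2\ln w)$, the two theorems differ by a factor $O(\Gamma)$. This is always $O(\log\log m)$. It is $O(1)$ if $w=O(1)$, if $w\ge m^{c}$ for a fixed $c>0$, or if $\epsilon_{\max}/\epsilon_{\min}=O(1)$.

**Remark.** We count messages, and batching is essential. On the instance of Appendix A.1, an exact protocol must show each of $s_0,\dots,s_{k-1}$ to every opponent. With one state per call, as in AORPO's pseudocode, $mk$ calls are therefore unavoidable. Theorem 1 also holds when opponents return sampled actions, since samples can be simulated from distributions.

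## 5 The PVR Method

### 5.1 Algorithm Details

Both versions of PVR run in ticks $\tau=1,2,\dots$ and give opponent $j$ an integer period $P_j$.

**Algorithm 1 (single draft).** Keep one draft path, initially $s_0$. At tick $\tau$:

1. If the draft has fewer than $k$ steps, append a joint action drawn from $\pi^0$ and the models.
2. Call every $j$ with $P_j\mid\tau$. Keep each unchecked action $a$ of $j$, taken at state $s$, with probability $\min\{1,\pi^j(a|s)/\hat\pi^j(a|s)\}$. Otherwise replace it by a draw from the normalized $(\pi^j-\hat\pi^j)_+(\cdot|s)$.
3. If some action was replaced, delete everything after the earliest joint action that changed.
4. If the draft ends with a joint action, sample the next state.

Stop when the draft has $k$ steps and all its actions are checked.

A large budget is better spent on spare drafts. We must then choose among drafts without biasing the result. To do so, we make the rejection probability independent of the state. At a state where $D_{TV}(\pi^j,\hat\pi^j)=\delta\le\epsilon_j$, define
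$$\alpha^j=\frac{1-\epsilon_j}{1-\delta}\min\Big\{1,\frac{\pi^j}{\hat\pi^j}\Big\},\qquad \nu^j=\frac{\min\{\pi^j,\hat\pi^j\}}{1-\delta},\qquad \mu^j=\frac{\pi^j-(1-\epsilon_j)\nu^j}{\epsilon_j}.$$
Then $\alpha^j\le1$, both $\nu^j$ and $\mu^j$ are distributions, and
$$\hat\pi^j\alpha^j=(1-\epsilon_j)\nu^j,\qquad \pi^j=(1-\epsilon_j)\nu^j+\epsilon_j\mu^j.\tag{2}$$

Now let the periods be powers of two, and let $b_1<\dots<b_K$ be the distinct periods greater than 1. Let $J_\ell$ be the set of opponents with period $b_\ell$. Define $\beta_\ell$ and a distribution $g$ on $\mathbb Z_{\ge0}^K$ by
$$e^{-\beta_\ell}=\prod_{j\in J_\ell}(1-\epsilon_j)^{b_\ell},\qquad g(i)=\prod_{\ell=1}^K e^{-\beta_\ell}(1-e^{-\beta_\ell})^{i_\ell}.$$
The *particles* are the elements of $D=\{0\}\cup\{i:g(i)\ge4/w\}$. A level-$\ell$ *copy* consists of the particles that share $(i_\ell,\dots,i_K)$. A level-$\ell$ *family* consists of those that share $(i_{\ell+1},\dots,i_K)$.

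**Algorithm 2 (branching).** Every particle holds a path, initially $s_0$. At tick $\tau$:

1. *Mark* each opponent with $P_j>1$ independently with probability $\epsilon_j$. Call the marked opponents, and those with $P_j=1$, on the endpoints of all paths.
2. Extend every path by one step. Opponent $j$ acts by $\pi^j$ if $P_j=1$, by $\mu^j$ if marked, and by $\hat\pi^j$ otherwise.
3. Attach to each new step one *coin* for each $j$ with $P_j>1$. It succeeds with probability $1-\epsilon_j$ if $j$ is marked and $\alpha^j(s,a^j)$ otherwise. It is evaluated at the next periodic call to $j$.
4. For each $\ell$ with $b_\ell\mid\tau$, in increasing order, call the opponents in $J_\ell$ and do the following.
   - Test each level-$\ell$ copy. For every $j\in J_\ell$ and each of the last $b_\ell$ ticks, take $j$'s coin on the step that this tick contributed to the copy's path. If there is no such step, take a fresh coin with success probability $1-\epsilon_j$. The copy *passes* if all these coins succeed.
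   - In each level-$\ell$ family, all particles adopt the path of the passing copy with least $i_\ell$. If none passes, they return to the path they shared at the end of tick $\tau-b_\ell$.

The merge at level $\ell$ leaves each level-$(\ell+1)$ copy with a single path, so step 4 is well defined. Stop at the first multiple of $b_K$ at which the common path has at least $k$ steps, and output its first $k$ steps.

### 5.2 Exactness and Cost Guarantees

**Proposition 1.** Algorithm 1 is exact. With $u=\sum_j\epsilon_j(P_j-1)$,
$$\mathbb EN\le(1+u)k,\qquad \mathbb EQ\le\big((1+u)k+\max_jP_j\big)\sum_j\frac1{P_j}.$$

**Proposition 2.** Algorithm 2 is exact. For $w\ge16$, its periods can be chosen so that
$$\mathbb EN\le wk,\qquad \mathbb EQ\le 8m+4k\|\epsilon\|_1+16k\,\Phi\Big(\frac{\ln w}{256\Lambda}\Big).$$

*Proof.* See Appendices B.1 and B.2. ∎

Algorithm 1 remains exact if the error bounds are wrong. It also works with sampled replies. In each test, replace $\pi^j(\cdot|s)$ by the empirical law of $\lceil|\mathcal A^j|/\epsilon_j^2\rceil$ fresh samples. The final action still has law $\pi^j(\cdot|s)$, and it replaces the proposal with probability at most $2\epsilon_j$. These are the only two facts the proof uses.

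## 6 Analysis of the Exchange Rate

### 6.1 Small Budgets

**Corollary 1.** For $w>1$,
$$\frac{S}{2\ln w+\|\epsilon\|_1}\le\liminf_{k\to\infty}\frac{Q^*}k\le\limsup_{k\to\infty}\frac{Q^*}k\le\frac{w^2S}{2(w-1)}.$$

*Proof.* See Appendix B.3. ∎

When $\|\epsilon\|_1\ll w-1\ll1$, both ends equal $(1+o(1))S/(2(w-1))$. The upper bound comes from Algorithm 1 with $P_j\propto\epsilon_j^{-1/2}$, rounded up.

The exponent matters. Take $\epsilon_j=\epsilon/j^2$ and $u=1$ in Proposition 1, ignoring rounding. Square-root periods need $\Theta(\epsilon\ln^2m)$ calls per tick. A common period needs $\Theta(\epsilon m)$, and so do periods proportional to $1/\epsilon_j$, the analogue of AORPO's rule.

### 6.2 Intermediate Budgets

**Theorem 3.** Let $K$ be sufficiently large and $B=K^{10}$. For $\ell=1,\dots,K$, take a group of $B^\ell$ opponents with error $B^{-2\ell}$ each. Then $S=K^2$ and $\ln K=\Theta(\ln\ln m)$. Uniformly over $k\ge B^{K+1}$ and $2\le w\le e^{\sqrt K}$,
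$$Q^*=\Theta\Big(kS\cdot\min\Big\{1,\frac{\ln\ln m}{\ln w}\Big\}\Big).$$

*Proof.* See Appendix C. ∎

On this profile Theorem 2 is tight, factor $\Gamma$ included. In particular, $w=(\ln m)^{100}$ is no better than $w=2$, up to a constant. Informally, a spare draft protects against a rejection only if it branched off at the right time scale. Covering many scales takes many spares, even when few rejections occur.

## 7 Conclusion

Dynamics samples can replace opponent calls without introducing bias. The exchange is logarithmic, and its scale is $(\sum_j\sqrt{\epsilon_j})^2$. Our bounds are worst-case over games and leave the error of the dynamics model unchanged. They determine $Q^*$ within $O(\log\log m)$ for all parameters, and each of the two bounds is attained on some error profiles. We have not determined the exact order for every individual profile at intermediate budgets.

# Appendix

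## A Lower Bounds for Arbitrary Protocols

In both instances below, the ego agent has one action. A state is the sequence of past joint actions, and $\mathcal T$ appends the new one. We identify nodes with states, since creating a state twice reveals nothing. We let every call show all existing nodes, which only helps the protocol. The output path is $Z=(Z_0,\dots,Z_k)$. Expectations include the random choice of instance.

### A.1 Forbidden Actions

Assume the $\epsilon_j$ are rational. The general case follows by approximating from below and using Lemma D.1(ii).

Let $\hat\pi^j$ be uniform on $\mathcal A^j$. Independently for each state $v$ and opponent $j$, choose a uniformly random *forbidden set* of $\epsilon_j|\mathcal A^j|$ actions. Let $\pi^j(\cdot|v)$ be uniform on its complement, so the model error is exactly $\epsilon_j$. A node is *valid* if its history contains no forbidden action. Let $V$ be the event that $Z_k$ is valid. Then $\Pr(V)\ge1-\delta$, with $\delta=0$ for exact protocols.

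Let $\mathrm{lag}_j(v)$ be the number of proper ancestors of $v$ not yet shown to $j$ when $v$ is created. Put $L(v)=\sum_j\epsilon_j\mathrm{lag}_j(v)$. Unrevealed forbidden sets keep their prior law. So, given the history at its creation, $v$ is valid with probability at most $e^{-L(v)}$. Summing over the created nodes other than the root gives
$$\mathbb E\Big[\mathbf 1_V\sum_{t=1}^ke^{L(Z_t)}\Big]\le\mathbb EN\le wk .$$
By Jensen's inequality,
$$\mathbb E\Big[\frac1k\sum_{t=1}^kL(Z_t)\,\Big|\,V\Big]\le\ln\frac w{1-\delta}.$$

The calls to $j$ cut $Z_0,\dots,Z_{k-1}$ into *$j$-chunks*: maximal runs of nodes created with no call to $j$ between them. Let $n_j$ be the number of chunks, and let $Y_j(t)$ be the size of the chunk containing $Z_t$. The lags in a chunk of size $Y$ are $0,\dots,Y-1$. Hence
$$\sum_j\epsilon_j\,\mathbb E\Big[\frac1k\sum_{t<k}Y_j(t)-1\,\Big|\,V\Big]\le2\ln\frac w{1-\delta}.\tag{3}$$
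By Cauchy–Schwarz, $\frac1k\sum_tY_j(t)\ge k/n_j$. By convexity, $\varphi_j=\mathbb E[n_j\mid V]/k$ is therefore feasible for $\Phi(2\ln\frac w{1-\delta})$. Opponent $j$ receives at least $n_j-1$ calls, which proves the approximate bound.

An exact protocol must almost surely show each of $Z_0,\dots,Z_{k-1}$ to each $j$. Otherwise $j$'s action there is forbidden with conditional probability $\epsilon_j>0$. Thus every chunk is ended by a call, and $j$ receives at least $n_j\ge1$ calls. This gives $Q^*\ge\max\{m,k\Phi(2\ln w)\}$.

### A.2 Secret Actions

Let $\mathcal A^j=\{0,\dots,A\}$, and let $\hat\pi^j$ always play $0$. The real opponent plays $0$ with probability $1-\epsilon_j$. Otherwise it plays a secret action, chosen uniformly from $\{1,\dots,A\}$ and independently for each state and opponent.

The probability that some dynamics sample uses an unrevealed secret is at most $mwk/A$. Outside this event, each secret action of $j$ on the output path, at step $t$, requires a call to $j$ between the creations of $Z_t$ and $Z_{t+1}$. These calls are distinct. An exact output contains $k\|\epsilon\|_1$ secret actions in expectation and at most $mk$ always. Hence $\mathbb EQ\ge k\|\epsilon\|_1-m^2wk^2/A$. Letting $A\to\infty$ completes the proof of Theorem 1. ∎

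## B Upper Bounds for PVR

### B.1 Proof of Proposition 1

Draw the outcome of each test, hidden from the protocol, when its proposal is made. Given the past, the resulting *final* actions at a state $s$ are independent with laws $\pi^j(\cdot|s)$. Call a proposal *wrong* if its test replaces it. For opponent $j$ this has conditional probability at most $\epsilon_j$.

Call the root *true*. Call a child of a true node true if it is sampled with the final joint action. True nodes are never deleted, and they form the output. Each is drawn freshly from $\mathcal T$, so the output has the target law.

Suppose a joint action is proposed at a true node in tick $\tau$. Put $\omega_j(\tau)=(-\tau)\bmod P_j$. The next true node is created in tick $\tau+\max_j\omega_j(\tau)$, where the maximum is over the wrong proposals and is $0$ if there are none. So the last true node is created at a tick $\tau^*$ with
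$$\tau^*\le k+\sum_{\text{wrong proposals }(\tau,j)\text{ at true nodes}}\omega_j(\tau).\tag{4}$$
Since $\omega_j\le P_j-1$, we get $\mathbb E\tau^*\le(1+u)k$. Each tick uses at most one dynamics sample, and none is used after $\tau^*$. The algorithm stops within $\max_jP_j$ further ticks. Both bounds follow. ∎

### B.2 Proof of Proposition 2

**Exactness.** By (2), every coin of opponent $j$ succeeds with probability $1-\epsilon_j$, given the state, the marks and the past. The coins are therefore independent of one another and of the marks. We may draw all coins first, then the marks, and then each action from its conditional law given its coin.

The coins alone determine which step extends which, which copies pass, and when the algorithm stops. Given the coins, the output is thus a prescribed chain of steps, made in distinct ticks, all of whose coins succeed. At each of these steps, an opponent with $P_j>1$ is marked independently with probability $\epsilon_j$. It acts by $\mu^j$ if marked and by $\nu^j$ otherwise. By (2), it acts by $\pi^j$, independently of the other agents. The output has the target law.

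**Periods.** Put $u=\ln w/(256\Lambda)$, and let $\varphi$ be the minimizer for $\Phi(u)$ in Lemma D.1(iii). Let $P_j$ be the largest power of two not exceeding $\min\{1/\varphi_j,\ m/\Phi(u),\ k\}$. Then
$$\sum_j1/P_j\le4\Phi(u)+2m/k .$$
These minima lie within a factor $m$ of each other, because $\varphi_j\le\Phi(u)$. They also lie within a factor $\sqrt{\epsilon_{\max}/\epsilon_{\min}}$, by the form of $\varphi$. Hence $K\le\kappa$. If $K=0$, we simply call every opponent at every step, which meets both bounds. Otherwise,
$$\sum_\ell\beta_\ell\le\sum_{j:P_j\ge2}2\epsilon_jP_j\le4\sum_j\epsilon_j(P_j-1)\le4u .$$

**Mass of the particle set.** The $\ell$-th coordinate of $g$ has entropy $\beta_\ell+x\ln(1+1/x)$, where $x=e^{\beta_\ell}-1$. This is at most $\beta_\ell+2\beta_\ell\ln(1+1/\beta_\ell)$. Indeed, $x\ln(1+1/x)$ is increasing and at most 1, and $x\le2\beta_\ell$ when $\beta_\ell\le1$. By concavity,
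$$H(g)\le4u\Big(1+2\ln\Big(1+\frac{\kappa}{4u}\Big)\Big)\le4u\big(1+2\ln(64\Lambda e^\Lambda)\big)\le52u\Lambda<\frac{\ln w}4 .$$
Markov's inequality gives $g(D^c)\le H(g)/\ln(w/4)\le1/2$. Also, $|D|\le w/4$, and $D$ is closed under decreasing coordinates.

**Progress.** Different tests use different coins, and the choice of coins for a test depends only on earlier tests. The tests are therefore independent, with pass probability $e^{-\beta_\ell}$ at level $\ell$.

A step of particle $i$ reaches the common path exactly when, at every level $\ell$, its copy passes and the $i_\ell$ earlier copies of its family fail. This has probability $g(i)$. Successive blocks of $b_K$ ticks thus make independent, identically distributed progress, with mean $b_Kg(D)\ge b_K/2$.

The total progress at stopping is less than $k+b_K\le2k$. By Wald's identity, the expected number of ticks is at most $4k$. Hence $\mathbb EN\le4k|D|\le wk$. The marks are independent of the number of ticks, so $\mathbb EQ\le4k(\sum_j1/P_j+\|\epsilon\|_1)$. ∎

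### B.3 Proofs of Theorem 2 and Corollary 1

For $u\ge0$, let $\varphi$ minimize $\Phi(u)$. Run Algorithm 1 with $P_j=\min\{\lfloor1/\varphi_j\rfloor,\lceil m/\Phi(u)\rceil\}$. Then $\sum_j1/P_j\le3\Phi(u)$ and $\max_jP_j\le2m/\Phi(u)$. Proposition 1 gives
$$\mathbb EN\le(1+u)k,\qquad\mathbb EQ\le3(1+u)k\Phi(u)+6m .$$
For $w\le16$, take $u=w-1\ge\ln w$. For $w\ge16$, use the better of $u=1$ and Proposition 2. Lemma D.1(ii) gives $\Phi(1)\le(\ln w)\Phi(\ln w)$ and $\Phi(\ln w/(256\Lambda))\le256\Lambda\,\Phi(\ln w)$. This proves Theorem 2.

The lower bound in Corollary 1 follows from Theorem 1 and (1). For the upper bound, note that $\omega_j$ averages $(P_j-1)/2$ over a period. Taking expectations in (4),
$$\mathbb E\tau^*\le k+\sum_j\epsilon_j\,\mathbb E\sum_{\tau\le\tau^*}\omega_j(\tau)\le k+\sum_j\epsilon_j\frac{P_j-1}2\big(\mathbb E\tau^*+P_j\big).$$
Take $u_0=2(1-1/w)$ and $P_j=\lceil u_0/\sqrt{S\epsilon_j}\rceil$. Then $\sum_j\epsilon_j(P_j-1)<u_0$, so $\mathbb E\tau^*\le wk$ for large $k$. Also $\sum_j1/P_j\le S/u_0$. Hence $\mathbb EQ\le wkS/u_0+O(1)$ as $k\to\infty$. ∎

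## C Proof of Theorem 3

Put $\theta=1/\ln w$ and $\chi=\min\{1,\theta\ln K\}$. The upper bound follows from Theorem 2 and (1), because $m\le k$, $\|\epsilon\|_1\le1$ and $\Gamma=O(\min\{\ln w,\ln K\})$.

For the lower bound, run an exact protocol on the instance of Appendix A.1. We show that $\mathbb EQ=\Omega(\chi kK^2)$, and may assume $\mathbb EQ\le kK^2$. Throughout, $t$ is uniform on $\{0,\dots,k-1\}$ and independent of the run. Set $\eta=2^{-8}$ and $r=K^6$.

### C.1 The Posterior of the Output Path

Let $\mathcal F_q$ contain the protocol's random seed and everything revealed by its first $q$ operations. For any state $v$, created or not, put $p_q(v)=\Pr(v\in Z\mid\mathcal F_q)$. Let $c(v)$ be the time at which $v$ is created.

Conditioning at creation gives $\mathbb E\sum_{s=1}^k1/p_{c(Z_s)}(Z_s)\le\mathbb EN\le wk$. By Jensen's inequality,
$$\mathbb E\ln\frac1{p_{c(Z_t)}(Z_t)}\le\ln w .\tag{5}$$
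Next, for each $v$, stop at the first $q\ge c(v)$ with $p_q(v)\le w^{-10}$. The probability that this occurs and $v\in Z$ is at most $w^{-10}\Pr(v\text{ is created})$. Summing over $v$ gives
$$\Pr\big(p_q(Z_t)\le w^{-10}\text{ for some }q\ge c(Z_t)\big)\le w^{-9}\le2^{-9}.\tag{6}$$

Fix a group $\ell$ and an integer $d\ge1$, and put $\rho=dB^{-\ell}/4$. Let $x$ be an ancestor of $y$ at distance at least $d$. The pair $(x,y)$ is *$(\ell,d)$-rigid at time $q$* if:

- $y$ exists;
- at least a quarter of group $\ell$ have been shown none of the $d$ nearest proper ancestors of $y$;
- $p_q(y)>(1-\rho/4)\,p_q(x)$.

Lemma D.2 shows that such pairs are rare on the output path.

### C.2 Good Depths

Let $M_\ell$ be a median of $Y_j(t)$ over group $\ell$, and put $\beta_\ell=B^{-\ell}M_\ell$. These are random and depend on $t$. Call $j$ *off-centre* if $Y_j(t)\ge1/\eta$ and $Z_t$ is at distance less than $\eta Y_j(t)$ from an end of its $j$-chunk. Call group $\ell$ *usable* if $K^{-3}\le\beta_\ell\le K^{-1/4}$ and at most a quarter of its members are off-centre.

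We bound the three ways a group can fail to be usable.

- By (3), $\mathbb E\sum_\ell\beta_\ell\le2(2\ln w+\|\epsilon\|_1)\le5\sqrt K$. In expectation, at most $5K^{3/4}$ groups have $\beta_\ell>K^{-1/4}$.
- The number of calls is at least the number of chunks, so $2K^2\ge2\,\mathbb E\sum_j1/Y_j(t)\ge\mathbb E\sum_\ell1/\beta_\ell$. In expectation, at most $2/K$ groups have $\beta_\ell<K^{-3}$.
- Each $j$ is off-centre with probability at most $4\eta$. So a group has too many off-centre members with probability at most $16\eta=1/16$.

For large $K$, the expected number of unusable groups is at most $K/8$. With probability at least $3/4$, therefore, at least $K/2$ groups are usable.

For usable $\ell$, let $d_\ell$ be the largest power of two not exceeding $\eta M_\ell/2$, and put $\rho_\ell=d_\ell B^{-\ell}/4$. Then:

**(a)** At least a quarter of the opponents $i$ in group $\ell$ have $Z_{t-2d_\ell},\dots,Z_{t+2d_\ell}$ in a single $i$-chunk.

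**(b)** $\eta\beta_\ell/16\le\rho_\ell\le K^{-1/4}$.

**(c)** If $\ell<\ell'$ are usable, then $d_{\ell'}\ge\eta K^7M_\ell/4\ge(r+1)M_\ell\ge(r+1)d_\ell$.

By (b), only $O(K\log K)$ pairs $(\ell,d_\ell)$ are possible, and each has $\rho=\Omega(K^{-3})$. Lemma D.2 and a union bound show that, with probability $1-O(K^{-3/2}\log K)$, there is no usable $\ell$ for which $(Z_{t-(r+1)d_\ell},Z_{t-d_\ell})$ exists and is ever $(\ell,d_\ell)$-rigid. Also $t\ge(r+1)B^K$ with probability $1-O(K^{-4})$, and then all these pairs exist.

Call $t$ *good* if these two events hold, at least $K/2$ groups are usable, and the event in (6) fails. For large $K$, the depth $t$ is good with probability at least $1/2$.

### C.3 A Weighted Count of Calls

Fix a time and write $p$ for the posterior at that time. For nodes with positive posterior, define
$$\sigma(v)=\sum_{v'\text{ child of }v}\Big(\frac{p(v')}{p(v)}\Big)^{1+\theta},\qquad W(z)=\frac{p(z)^\theta}{\prod_{v\text{ proper ancestor of }z}\sigma(v)} .$$
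Consider the walk from the root that moves from $v$ to $v'$ with probability $(p(v')/p(v))^{1+\theta}/\sigma(v)$. It visits $z$ with probability $p(z)W(z)$. Hence $\sum_zp(z)W(z)\le1$ over any antichain.

Apply this just before each call to $j$. Take the antichain of existing nodes of depth below $k$ that are minimal among those not yet shown to $j$. The output path meets this antichain exactly when the call ends a $j$-chunk, and it does so at the chunk's first node.

Let $W_j(t)$ be the weight of the first node of the $j$-chunk containing $Z_t$, evaluated just before the call that ends this chunk. Since $p(z)$ is the conditional probability that $z\in Z$, summing over calls gives
$$\mathbb EQ\ge k\,\mathbb E\sum_j\frac{W_j(t)}{Y_j(t)} .\tag{7}$$

### C.4 The Weights at a Good Depth

Let $t$ be good and $\ell$ usable. Let $j$ be a member of group $\ell$ with $Y_j(t)\le M_\ell$; at least half of the group qualify. Work at the time defining $W_j(t)$, and let $z$ be the first node of the chunk.

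Along the path to $z$, write $p(Z_{s+1})/p(Z_s)=1-\delta_s$. Then
$$\sigma(Z_s)\le(1-\delta_s)^{1+\theta}+\delta_s^{1+\theta}\le1-\delta_s(1-\delta_s^\theta).$$
Since $p(z)=\prod_s(1-\delta_s)$, it follows that
$$\ln W(z)\ge2\theta\ln p(z)+\sum_s\big[\theta\delta_s+\delta_s(1-\delta_s^\theta)\big].$$
The first term is at least $-20$, because $p(z)\ge p(Z_t)\ge w^{-10}$.

Each summand is at least $\frac\chi{16}\min\{\delta_s,K^{-1/4}\}$. If $\delta_s\le K^{-1/8}$, this holds because $1-\delta_s^\theta\ge1-e^{-\chi/8}\ge\chi/16$. Otherwise it holds because $\theta\delta_s\ge\theta K^{-1/8}\ge\chi K^{-1/4}$ for large $K$.

Now take a usable $\ell'>\ell$ and write $d=d_{\ell'}$. By (c), $Y_j(t)\le d$. So $z$ has depth greater than $t-d$, and $Z_{t+d}$ has not yet been created. By (a), a quarter of group $\ell'$ have therefore not been called since $Z_{t-2d}$ was created. The first two conditions of rigidity hold for $(Z_{t-(r+1)d},Z_{t-d})$, so the third must fail:
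$$p(Z_{t-d})\le(1-\rho_{\ell'}/4)\,p(Z_{t-(r+1)d}).$$
Thus $\sum_s\delta_s\ge\rho_{\ell'}/4$ over the window $t-(r+1)d\le s<t-d$. By (b), the same bound holds for $\sum_s\min\{\delta_s,K^{-1/4}\}$.

By (c), the windows of different $\ell'$ are disjoint. Let $U_\ell$ be the sum of $\beta_{\ell'}$ over usable $\ell'>\ell$. With $c_0=\eta/1024$, we obtain
$$W_j(t)\ge e^{-20}\exp(c_0\chi U_\ell).$$

In the following sums, $\ell$ ranges over usable groups. By Cauchy–Schwarz,
$$\sum_j\frac{W_j(t)}{Y_j(t)}\ge\frac{e^{-20}}2\sum_\ell\frac{e^{c_0\chi U_\ell}}{\beta_\ell}\ge\frac{e^{-20}}2\cdot\frac{(K/2)^2}{\sum_\ell\beta_\ell e^{-c_0\chi U_\ell}} .$$
The intervals $(U_\ell,U_\ell+\beta_\ell)$ are disjoint and have length at most 1. So the last denominator is at most $2\int_0^\infty e^{-c_0\chi x}dx=2/(c_0\chi)$.

The sum in (7) is therefore $\Omega(\chi K^2)$ at every good depth. Hence $\mathbb EQ=\Omega(\chi kK^2)$. ∎

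## D Useful Lemmas

**Lemma D.1.**
(i) The bounds (1) hold.
(ii) $\Phi$ is nonincreasing, and $\Phi(u/c)\le c\,\Phi(u)$ for $c\ge1$. Dividing all errors by $c$ turns $\Phi(u)$ into $\Phi(cu)$.
(iii) For $u>0$, there is a minimizer of the form $\varphi_j=\min\{1,\lambda\sqrt{\epsilon_j}\}$.

*Proof.* (i) For feasible $\varphi$, Cauchy–Schwarz gives $S\le(\sum_j\varphi_j)(\sum_j\epsilon_j/\varphi_j)\le(\sum_j\varphi_j)(u+\|\epsilon\|_1)$. The choices $\varphi_j=1$ and $\varphi_j=\min\{1,\sqrt{S\epsilon_j}/u\}$ are feasible and give the upper bounds.

(ii) If $\varphi$ is feasible for $u$, then $\min\{1,c\varphi\}$ is feasible for $u/c$. The other claims are immediate.

(iii) This vector minimizes $\sum_j(\varphi_j+\lambda^2\epsilon_j/\varphi_j)$ over $(0,1]^m$. By continuity, some $\lambda>0$ makes the constraint tight. ∎

**Lemma D.2.** In the setting of Appendix C, fix $(\ell,d)$ with $\rho=dB^{-\ell}/4\le1/4$. The probability that $t\ge(r+1)d$ and $(Z_{t-(r+1)d},Z_{t-d})$ is ever $(\ell,d)$-rigid is at most $4\ln w/(\rho r)$.

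*Proof.* Fix a state $x$ of depth $s$. Condition on the history at its creation, and suppose $p_{c(x)}(x)>0$.

For $i\ge1$, let $\tau_i$ be the first time at which $(x,y)$ is rigid for some $y$ of depth $s+id$. Let $n(x)$ be the number of $i$ with $\tau_i<\infty$. For such $i$, fix the node $y$ and the opponents that witness rigidity. Let $A_i$ be the event that one of these opponents forbids its action on one of the last $d$ steps to $y$.

The forbidden sets involved are unrevealed at time $\tau_i$. Hence $\Pr(A_i\mid\mathcal F_{\tau_i})\ge1-e^{-\rho}$, and so
$$\mathbb E[e^{-\mathbf 1_{A_i}}\mid\mathcal F_{\tau_i}]\le e^{-\rho/2}.$$
Define
$$R=\prod_{i:\tau_i<\infty}\frac{e^{-\mathbf 1_{A_i}}}{\mathbb E[e^{-\mathbf 1_{A_i}}\mid\mathcal F_{\tau_i}]} .$$

We claim that $\mathbb ER=1$. Refine the filtration so that forbidden sets are revealed one at a time, and reveal all remaining ones at the end. Take the $i$-th factor to be 1 if $\tau_i=\infty$. Its conditional expectation equals 1 until $\tau_i$. After that it changes only when a set at a depth in $[s+(i-1)d,\,s+id)$ is revealed. These ranges are disjoint, so at most one of these bounded martingales changes at each step. Their product is therefore a martingale, which proves the claim.

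The event $A_i$ excludes $y\in Z$. By rigidity,
$$\Pr(A_i,\ x\in Z\mid\mathcal F_{\tau_i})\le p_{\tau_i}(x)-p_{\tau_i}(y)\le\frac\rho4\,p_{\tau_i}(x).$$
Thus $\Pr(\tau_i<\infty,A_i\mid x\in Z)\le\frac\rho4\Pr(\tau_i<\infty\mid x\in Z)$. Since $\ln R\ge\sum_{i:\tau_i<\infty}(\rho/2-\mathbf 1_{A_i})$, Jensen's inequality gives
$$\frac\rho4\,\mathbb E[n(x)\mid x\in Z]\le\mathbb E[\ln R\mid x\in Z]\le\ln\mathbb E[R\mid x\in Z]\le\ln\frac1{p_{c(x)}(x)} .$$
Summing over $x$ and using (5),
$$\mathbb E\sum_{s<k}n(Z_s)\le\frac{4k\ln w}\rho .$$

Finally, the posterior is nonincreasing along a path. So if $(Z_{b-rd},Z_b)$ is rigid at some time, then so is $(Z_{b-id},Z_b)$ for every $1\le i\le r$. Each such $b$ contributes $r$ to the last sum, and different $b$ contribute different pairs $(s,i)$. The expected number of such $b$ is at most $4k\ln w/(\rho r)$. Dividing by $k$ proves the lemma. ∎
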